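# A SINGLE CONTRACTION FOR GENERAL VARIATIONAL INEQUALITIES AND THEIR SENSITIVITY ANALYSIS

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Let $T$ and $g$ be operators on a real Hilbert space, with strong monotonicity constants $\alpha,\delta$ and Lipschitz constants $\beta,\sigma$. We prove, by one application of the contraction principle to an explicit map, that the general variational inequality for $T$ and $g$ has a unique solution when $\alpha^2/\beta^2+\delta^2/\sigma^2>1$. No operator is inverted and no auxiliary variational inequality is solved. Noor's theorem of 1992 is printed without a condition on the constants and is false in that form. Our condition is weaker than the one imposed in his proof, and is the best possible in terms of the four constants. The same estimate gives his sensitivity theorem, under this condition and an interiority assumption, neither of which can be omitted.

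**Key words:** General variational inequalities, Contraction principle, Projection method, Sensitivity analysis, Complementarity problems.

**AMS subject classifications:** 47J20, 49J40, 90C31, 90C33.

## 1. INTRODUCTION

Variational inequalities give a common form to many constrained equilibrium and boundary value problems. In the general variational inequality of Noor [7], the constraint is placed on an image $g(u)$ of the unknown. Noor [8] stated an existence and uniqueness theorem for this problem (his Theorem 3.1) and a theorem on its dependence on a parameter (his Theorem 4.1). Our purpose is to give a short proof of both, in corrected form.

The correction is unavoidable. With the constants named in the abstract, the existence proof in [8] imposes the restriction

$$\beta\sqrt{1-2\delta+\sigma^2}<\alpha, \tag{1.1}$$

written there as $k<\alpha$. The statement omits this restriction, and Example 3.1 below shows that the unrestricted statement is false. We prove the theorem under the condition

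$$\frac{\alpha^2}{\beta^2}+\frac{\delta^2}{\sigma^2}>1. \tag{1.2}$$

This follows from (1.1), because $1-2\delta+\sigma^2=1-\delta^2/\sigma^2+(\sigma-\delta/\sigma)^2$. For every choice of constants violating (1.2) there is a counterexample in the plane. Thus we obtain the theorem for all values of the constants for which it is true.

Unique solvability under (1.2) can be deduced from known results. After $g$ is multiplied by $\delta/\sigma^2$, (1.2) gives the condition of Nesterov and Scrimali [6] for quasi-variational inequalities with a moving set. They use a contraction whose every evaluation is the solution of a classical variational inequality. The simplest earlier proof known to us is that of Wachsmuth [10, Theorem 3.2 and Lemma 3.3], which has three steps. It inverts $g$ by the contraction principle, shows that $T\circ g^{-1}$ is strongly monotone and Lipschitz continuous, and invokes the existence theorem for classical variational inequalities, whose usual proof is a second contraction argument. Anh, Hai and Manh [1] also proceed by inversion, under a more general hypothesis on the pair of operators which we do not treat.

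The proof below needs none of these three steps. We show that the projection map of [7,8], suitably scaled, is already a contraction in the whole range (1.2). The estimate of this map in [8] adds the deviations of $T$ and $g$ from the identity by the triangle inequality. In fact it suffices to add their squares. We have not found this estimate in the literature. The nearest computation we know is that of Dey and Reich [3, proof of Theorem 6.1]. For $T=I$, they combine the projection inequality with Young's inequality to bound the distance to a solution already known to exist.

Section 2 fixes the notation and the tools. Section 3 contains the existence proof, the counterexample and an algorithm. Section 4 treats sensitivity, and Section 5 treats complementarity problems.

## 2. VARIATIONAL INEQUALITY FORMULATION

Throughout, $H$ is a real Hilbert space and $K\subset H$ is nonempty, closed and convex. For $T,g:H\to H$, the general variational inequality asks for $u\in H$ with $g(u)\in K$ and

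$$\langle Tu,\,g(v)-g(u)\rangle\ge 0\quad\text{for all } v\in H \text{ with } g(v)\in K. \tag{2.1}$$

The case $g=I$ is the classical problem of Lions and Stampacchia [5].

**Definition 2.1:** Let $0<\alpha\le\beta$. An operator $A$ *has constants $(\alpha,\beta)$* on $D\subset H$ if, for all $u,v\in D$,

$$\langle Au-Av,u-v\rangle\ge\alpha\|u-v\|^2,\qquad \|Au-Av\|\le\beta\|u-v\|.$$

We use only two results without proof. The first is the contraction principle: a map of a nonempty closed subset of $H$ into itself, with Lipschitz constant less than one, has a fixed point. The second is the projection theorem: for each $z\in H$ there is exactly one point $p=P_K[z]$ such that

$$p\in K,\qquad \langle p-z,\,y-p\rangle\ge0\quad\text{for all } y\in K. \tag{2.2}$$

We also note that, for $a,b,e\in H$,

$$\langle a,b\rangle\le0\quad\Longrightarrow\quad \|e\|^2\le\|e-a\|^2+\|e-b\|^2. \tag{2.3}$$

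Indeed, expansion shows that the right side minus the left side equals $\|e-a-b\|^2-2\langle a,b\rangle$.

## 3. EXISTENCE THEORY

**Theorem 3.1:** *Let $T$ and $g$ have constants $(\alpha,\beta)$ and $(\delta,\sigma)$ on $H$, and assume (1.2). Then (2.1) has exactly one solution.*

**Proof:** Put

$$\rho=\frac{\alpha}{\beta^2},\qquad \tau=\frac{\delta}{\sigma^2},\qquad \theta=\Big(2-\frac{\alpha^2}{\beta^2}-\frac{\delta^2}{\sigma^2}\Big)^{1/2}<1.$$

Given two points $u,v$, write $\Delta u=u-v$, and $\Delta A=A(u)-A(v)$ for any operator $A$. As in [5,11], expanding the square gives

$$\|\Delta u-\rho\Delta T\|^2\le(1-2\rho\alpha+\rho^2\beta^2)\|\Delta u\|^2=(1-\alpha^2/\beta^2)\|\Delta u\|^2,$$

and likewise $\|\Delta u-\tau\Delta g\|^2\le(1-\delta^2/\sigma^2)\|\Delta u\|^2$. Replacing $(T,g,K)$ by $(\rho T,\tau g,\tau K)$ does not change the solutions of (2.1). We may therefore assume that

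$$\|\Delta u-\Delta T\|^2+\|\Delta u-\Delta g\|^2\le\theta^2\|\Delta u\|^2. \tag{3.1}$$

**Uniqueness:** Let $u$ and $v$ be solutions. Testing each against the other and adding gives $\langle\Delta T,\Delta g\rangle\le0$. By (2.3) with $e=\Delta u$, and by (3.1), we get $\|\Delta u\|^2\le\theta^2\|\Delta u\|^2$. Hence $u=v$.

**Existence:** Define

$$R(u)=g(u)-P_K[g(u)-Tu],\qquad F(u)=u-R(u).$$

By (2.2), for every $u$,

$$g(u)-R(u)\in K,\qquad \big\langle Tu-R(u),\;y-(g(u)-R(u))\big\rangle\ge0\quad\text{for all } y\in K. \tag{3.2}$$

Take $y=g(v)-R(v)$, and add the inequality obtained by exchanging $u$ and $v$. The result is

$$\langle\Delta T-\Delta R,\;\Delta g-\Delta R\rangle\le0.$$

Apply (2.3) to these two vectors, with $e=\Delta F=\Delta u-\Delta R$. The term $\Delta R$ cancels in both $e-a$ and $e-b$, so

$$\|\Delta F\|^2\le\|\Delta u-\Delta T\|^2+\|\Delta u-\Delta g\|^2\le\theta^2\|\Delta u\|^2. \tag{3.3}$$

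Thus $F$ has a fixed point $u$. There $R(u)=0$, and (3.2) becomes

$$g(u)\in K,\qquad\langle Tu,\,y-g(u)\rangle\ge0\quad\text{for all } y\in K. \tag{3.4}$$

In particular, $u$ solves (2.1). ∎

The following variant of an example of Wachsmuth [10, Theorem 3.6] shows that (1.2) cannot be relaxed.

**Example 3.1:** Let $0<\alpha\le\beta$ and $0<\delta\le\sigma$ violate (1.2). Set $\varphi=\arccos(\alpha/\beta)$, so that $\sin\varphi\ge\delta/\sigma$. On $H=\mathbb C$, with $\langle z,w\rangle=\operatorname{Re}(z\bar w)$, let

$$Tu=\beta e^{i\varphi}u,\qquad g(u)=-i\sigma e^{i\varphi}u,\qquad K=\mathbb R+ic,$$

where $c$ is real. Then $T$ and $g$ are linear bijections with constants $(\alpha,\beta)$ and $(\delta,\sigma)$, and $Tu=i(\beta/\sigma)g(u)$. If $g(u)\in K$, the differences $t=g(v)-g(u)$ in (2.1) run through $\mathbb R$, and

$$\langle Tu,t\rangle=-(\beta/\sigma)\,c\,t.$$

For $c=1$ there is therefore no solution, and for $c=0$ there is a whole line of solutions. In particular, the data $Tu=(1+i)u$, $g(u)=(1-i)u$, $K=\mathbb R+i$ satisfy all the printed hypotheses of [8, Theorem 3.1] and admit no solution.

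**Remark 3.1:** For $g=I$, condition (1.2) always holds. The classical theorem for a strongly monotone Lipschitz operator is thus a special case of Theorem 3.1, and was not used in its proof. The injectivity of $g$, assumed in [8], is automatic from strong monotonicity.

**Remark 3.2:** For the original, unscaled operators and $s>0$, put

$$\kappa=\sqrt{1-2\delta+\sigma^2},\qquad t(s)=\sqrt{1-2\alpha s+\beta^2s^2}.$$

The first inequality in (3.3) uses only the projection theorem, in the form usually called firm nonexpansiveness. Applied to $sT$ and $g$, it shows that $u\mapsto u-g(u)+P_K[g(u)-sTu]$ has Lipschitz constant at most $\sqrt{\kappa^2+t(s)^2}$. The bound in [8, Lemma 4.2] is $2\kappa+t(s)$. The condition of Noor and Oettli [9], as recorded in [10, (1.3)], corresponds to the bound $\kappa+t(s)$.

Since $P_{\tau K}[\tau z]=\tau P_K[z]$, the iteration of $F$ takes the following form in the original data.

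**Algorithm 3.1:** Starting from any $u_0\in H$, compute

$$u_{n+1}=u_n-\tau\Big(g(u_n)-P_K\big[g(u_n)-(\rho/\tau)Tu_n\big]\Big).$$

Under the hypotheses of Theorem 3.1, (3.3) gives $\|u_n-u\|\le\theta^n\|u_0-u\|$, where $u$ is the solution.

## 4. SENSITIVITY ANALYSIS

We keep the setting of [8], including the truncation of the feasible sets due to Dafermos [2]. Let $M$ be an open subset of $H$, and let $K_\lambda$, $\lambda\in M$, be closed convex subsets of $H$. Let $X$ be the closed ball with center $\bar u$ and radius $r>0$. For $T:X\times M\to H$ and $g:H\to H$, we seek $u\in X$ with $g(u)\in K_\lambda$ and

$$\langle T(u,\lambda),\,g(v)-g(u)\rangle\ge0\quad\text{for all } v\in H\text{ with } g(v)\in K_\lambda. \tag{4.1}$$

The assumptions of this section are as follows.

- **(a)** On $X$, each $T(\cdot,\lambda)$ has constants $(\alpha,\beta)$ and $g$ has constants $(\delta,\sigma)$. These satisfy (1.2).
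- **(b)** The point $\bar u$ solves (4.1) for $\lambda=\bar\lambda$.
- **(c)** $Y$ is a closed convex set with $g(\bar u)$ in its interior, and the sets $C_\lambda=K_\lambda\cap Y$ are nonempty for $\lambda$ near $\bar\lambda$.

We consider only such $\lambda$. Fix any $s>0$, and write

$$\bar T=T(\bar u,\bar\lambda),\qquad q(\lambda)=g(\bar u)-P_{C_\lambda}[g(\bar u)-s\bar T].$$

A function $f$ is called Lipschitz continuous at $\bar\lambda$ if $\|f(\lambda)-f(\bar\lambda)\|=O(\|\lambda-\bar\lambda\|)$ as $\lambda\to\bar\lambda$.

Replacing $(T,g,K_\lambda,Y,s)$ by $(\rho T,\tau g,\tau K_\lambda,\tau Y,s\tau/\rho)$ preserves (a)–(c) and the solutions of (4.1), and multiplies $q$ by $\tau$. We make this replacement in the two lemmas and in the proof of Theorem 4.1. The derivations of (3.1) and (3.3) involve only the two points $u,v$. Both estimates therefore hold on $X$, for every $\lambda$ and with any nonempty closed convex set in place of $K$.

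**Lemma 4.1:** *Let $C$ be nonempty, closed and convex, and let $R(u)=g(u)-P_C[g(u)-T(u,\lambda)]$. If $d=\|R(\bar u)\|/(1-\theta)$ is at most $r$, then $R$ has a zero $u$ with $\|u-\bar u\|\le d$.*

**Proof:** Let $F=I-R$. For $\|u-\bar u\|\le d$, (3.3) gives $\|F(u)-\bar u\|\le\theta d+\|R(\bar u)\|=d$. So $F$ is a contraction of this closed ball into itself, and has a fixed point there. ∎

**Lemma 4.2:** *We have $q(\bar\lambda)=0$. Moreover, $R_\lambda(u)=g(u)-P_{C_\lambda}[g(u)-T(u,\lambda)]$ satisfies*

$$\|R_\lambda(\bar u)\|\le\omega(\lambda):=\Big(\big\|T(\bar u,\lambda)-\bar T+q(\lambda)/s\big\|^2+\|q(\lambda)\|^2\Big)^{1/2}. \tag{4.2}$$

**Proof:** Lemma 4.1, applied to one-point sets $C$, shows that $g(X)$ contains the ball of radius $(1-\theta)r$ about $g(\bar u)$. Let $y\in K_{\bar\lambda}$. For small $t>0$, the point $g(\bar u)+t(y-g(\bar u))$ then lies in $K_{\bar\lambda}\cap g(X)$, and (b) gives $\langle\bar T,y-g(\bar u)\rangle\ge0$. Since $g(\bar u)\in C_{\bar\lambda}$, (2.2) yields $q(\bar\lambda)=0$.

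For (4.2) we compare two projection steps of different lengths, a standard device (compare [4]). Put $e=R_\lambda(\bar u)$ and $q=q(\lambda)$. The points $g(\bar u)-e$ and $g(\bar u)-q$ are both projections onto $C_\lambda$. Testing each against the other in (2.2) gives

$$\langle T(\bar u,\lambda)-e,\;e-q\rangle\ge0,\qquad\langle\bar T-q/s,\;q-e\rangle\ge0.$$

Adding these, we obtain

$$\big\langle e-(T(\bar u,\lambda)-\bar T+q/s),\;e-q\big\rangle\le0,$$

and (2.3) gives (4.2). ∎

**Theorem 4.1:** *Assume (a)–(c). Suppose that, for some $s>0$, the maps*

$$\lambda\mapsto T(\bar u,\lambda)\qquad\text{and}\qquad\lambda\mapsto P_{K_\lambda\cap Y}[g(\bar u)-sT(\bar u,\bar\lambda)]$$

*are continuous (respectively, Lipschitz continuous) at $\bar\lambda$. Then, for all $\lambda$ in a neighborhood of $\bar\lambda$, problem (4.1) has exactly one solution $u(\lambda)$ in $X$, and it lies in the interior of $X$. Furthermore, $u(\bar\lambda)=\bar u$, and $u(\lambda)$ is continuous (respectively, Lipschitz continuous) at $\bar\lambda$.*

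**Proof:** Since $q(\bar\lambda)=0$, we have $\omega(\bar\lambda)=0$ and $\omega(\lambda)\to0$ as $\lambda\to\bar\lambda$. In the Lipschitz case, $\omega(\lambda)=O(\|\lambda-\bar\lambda\|)$. For $\lambda$ near $\bar\lambda$, Lemmas 4.1 and 4.2 provide a zero $u=u(\lambda)$ of $R_\lambda$ with

$$\|u(\lambda)-\bar u\|\le\frac{\omega(\lambda)}{1-\theta}<r. \tag{4.3}$$

As in (3.4), $g(u)\in C_\lambda$ and $\langle T(u,\lambda),y-g(u)\rangle\ge0$ for all $y\in C_\lambda$.

By (4.3), (c) and the continuity of $g$ on $X$, the point $g(u)$ is interior to $Y$ when $\lambda$ is close enough to $\bar\lambda$. For any $y\in K_\lambda$, the point $g(u)+t(y-g(u))$ then belongs to $C_\lambda$ for small $t>0$. Hence the inequality extends to all $y\in K_\lambda$, and $u$ solves (4.1).

The uniqueness argument of Theorem 3.1 applies to any two solutions in $X$. The other assertions follow from (4.3). ∎

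**Remark 4.1:** The proof of [8, Theorem 4.1] requires $2\kappa+t(s)<1$, in the notation of Remark 3.2. This implies (1.2), because $\theta^2\le\kappa^2+t(s)^2$. Condition (1.2) cannot be omitted: Example 3.1, with $c=0$ and data independent of $\lambda$, has infinitely many solutions in every ball about $\bar u=0$.

**Remark 4.2:** The choice made in [8] is $Y=X$. The requirement that $g(\bar u)$ be interior to $X$ is not stated there. It is automatic when $g=I$, but cannot be omitted in general. Take $H=M=\mathbb R$, $\bar u=\bar\lambda=0$, $X=[-1,1]$, and

$$g(u)=u+1,\quad T(u,\lambda)=u-2,\quad K_0=[-1,1],\quad K_\lambda=[-1,5]\ \ (\lambda\ne0).$$

Then (a) holds with all four constants equal to $1$, and (b) holds. Neither $T$ nor $K_\lambda\cap X$ depends on $\lambda$. Yet for $\lambda\neq0$ the only solution in $\mathbb R$ is $u=2$, which is outside $X$.

## 5. GENERAL COMPLEMENTARITY PROBLEM

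Let $K$ be a closed convex cone, and let $K^*=\{w\in H:\langle w,y\rangle\ge0\text{ for all }y\in K\}$. Under the hypotheses of Theorem 3.1, exactly one $u\in H$ satisfies

$$g(u)\in K,\qquad Tu\in K^*,\qquad\langle Tu,g(u)\rangle=0. \tag{5.1}$$

Indeed, the choices $y=0$ and $y=2g(u)$ in (3.4) give $\langle Tu,g(u)\rangle=0$, and then (3.4) says that $Tu\in K^*$. Conversely, every solution of (5.1) solves (2.1), so there is at most one.

## REFERENCES

[1] P.K. Anh, T.N. Hai and N.V. Manh, "Regularized neural network for general variational inequalities involving monotone couples of operators in Hilbert spaces", arXiv:2412.19054.

[2] S. Dafermos, "Sensitivity analysis in variational inequalities", *Math. Oper. Res.* **13**, (1988), pp. 421-434.

[3] S. Dey and S. Reich, "A neural network for solving inverse quasi-variational inequalities", arXiv:2204.05707.

[4] E.M. Gafni and D.P. Bertsekas, "Two-metric projection methods for constrained optimization", *SIAM J. Control Optim.* **22**, (1984), pp. 936-964.

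[5] J.L. Lions and G. Stampacchia, "Variational inequalities", *Comm. Pure Appl. Math.* **20**, (1967), pp. 493-519.

[6] Yu. Nesterov and L. Scrimali, "Solving strongly monotone variational and quasi-variational inequalities", *Discrete Contin. Dyn. Syst.* **31**, (2011), pp. 1383-1396.

[7] M.A. Noor, "General variational inequalities", *Appl. Math. Lett.* **1**, (1988), pp. 119-122.

[8] M.A. Noor, "General algorithm and sensitivity analysis for variational inequalities", *J. Appl. Math. Stochastic Anal.* **5**, (1992), pp. 29-42.

[9] M.A. Noor and W. Oettli, "On general nonlinear complementarity problems and quasi-equilibria", *Le Matematiche* **49**, (1994), pp. 313-331.

[10] G. Wachsmuth, "Elliptic quasi-variational inequalities under a smallness assumption: Uniqueness, differential stability and optimal control", arXiv:1909.02934.

[11] E.H. Zarantonello, "Solving functional equations by contractive averaging", Technical Summary Report 160, Mathematics Research Center, University of Wisconsin, Madison (1960).
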